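\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\W}{\bm{W}}
\newcommand{\A}{\bm{A}}
\newcommand{\eb}{\bm{e}}
\newcommand{\Wsvm}{\bm{W}^{\mathrm{svm}}}
\newcommand{\Wfin}{\bm{W}^{\mathrm{fin}}}
\newcommand{\Sfin}{\mathcal{S}_{\mathrm{fin}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Implicit Bias of Self-Attention\\ in Next-Token Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Huang, Ildiz, Rawat and Oymak showed that when a self-attention layer is trained for next-token prediction by gradient descent, its weights split into two parts. One diverges along the solution of a graph-based SVM, and the other converges. We ask: \emph{How little is needed to prove this?} We give a short, self-contained proof based on two observations. \textbf{(1) Directional component:} At each step, the squared distance from the SVM axis, measured within the diverging part, grows by at most a constant times the progress along that axis. The reason is the inequality $x\le e^x$. \textbf{(2) Finite component:} The remaining part is bounded, and each of its cluster points is a critical point of the same strictly convex function. The first observation uses neither convexity nor smoothness. It also gives a convergence rate and, with one more estimate, shows that the directional conclusion holds for every constant step size.
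\end{abstract}

\section{Introduction}

A single self-attention layer is one of the few models for which we can say exactly what next-token training learns. \citet{li2024} attach directed graphs to the training data and show that gradient descent recovers their strongly-connected components (SCCs). The order between components determines a diverging part of the attention weights, which they call hard retrieval. The competition inside a component determines a finite part, which they call soft composition.

\begin{theorem}[\emph{informal}; \citealp{li2024}]\label{thm informal}
Under the log-loss, the gradient descent iterates satisfy
\[
\W(\tau)\approx r(\tau)\cdot\Wsvm+\Wfin,\qquad r(\tau)\to\infty,
\]
where $\Wsvm$ separates different SCCs with maximum margin, and $\Wfin$ minimizes the loss that remains inside the SCCs.
\end{theorem}

Their proof adapts the method of \citet{ji2020}, which is the simplest earlier route to this result that we know. It first constructs $\Wfin$, shows that the loss tends to its infimum, and shows that the iterates diverge. Next, for each $\pi>0$, it compares the loss at a large iterate with the loss at a point on the SVM ray that is $1+\pi$ times as far out. Convexity turns this comparison into an inequality for the gradient. Finally, it sums the increments of the norm, controls the discretization errors, and sends $\pi$ to zero. This raises two questions:
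\begin{itemize}
\item \emph{Can the direction be read from the update rule, without comparing losses?}
\item \emph{Which conclusions depend on convexity and on a small step size?}
\end{itemize}

Our answers rest on viewing the diverging part as a soft version of the MinOver perceptron of \citet{krauth1987}. The contributions are as follows.
\begin{enumerate}
\item We prove the formal version of Theorem~\ref{thm informal}, which is Theorem~2 of \citet{li2024}, from two short lemmas (see Sec~\ref{sec gd}). The proof needs no loss comparison, no slack parameter, no convergence of the loss to its infimum, and no separate arguments for divergence or for the existence of $\Wfin$. The only optimization result it quotes is the descent lemma.
\item The same proof covers a wider range of step sizes and gives the rate $O(1/\sqrt{\log\tau})$ for the direction.
\item We show that the directional conclusion holds for every constant step size, whereas convergence of the finite component does not (see Sec~\ref{sec large}).
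\end{enumerate}

\section{Problem Setup}\label{sec setup}

\noindent\emph{Notation.} We write $[n]=\{1,\dots,n\}$. For matrices, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are the Frobenius inner product and norm. The symbol $O(\cdot)$ refers to $\tau\to\infty$, with constants that may depend on the data, the initialization and the step size. The model, the graphs and the assumptions below are those of \citet{li2024}.

\smallskip
\noindent\textbf{Data and model.} Tokens $k\in[K]$ have embeddings $\eb_k\in\R^d$ and fixed classifier heads $\bm c_k\in\R^d$. Sample $i\in[n]$ consists of tokens $x_{i1},\dots,x_{iT_i}\in[K]$ and a label $y_i\in[K]$. Let $k_i=x_{iT_i}$ be its last token, and let $\bm X_i\in\R^{T_i\times d}$ have rows $\eb_{x_{it}}^\top$. Put $T=\max_iT_i$ and $M=\max_k\|\eb_k\|$.

\smallskip
\noindent\textbf{Training.} With $\mathbb S$ denoting the softmax, the log-loss of the attention weights $\W\in\R^{d\times d}$ is
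\begin{equation}\tag{ERM}
\Lc(\W)=-\frac1n\sum_{i=1}^n\log\big(\bm c_{y_i}^\top\bm X_i^\top\,\mathbb S(\bm X_i\W\eb_{k_i})\big).
\end{equation}
It is minimized from an arbitrary $\W(0)$, with a constant step size $\eta>0$, by
\begin{equation}\label{gd}\tag{Algo-GD}
\W(\tau+1)=\W(\tau)-\eta\nabla\Lc(\W(\tau)).
\end{equation}

\subsection{Token-priority Graphs and Margins}

The token-priority graph $\mathcal G^{(k)}$ has node set $[K]$. It has an edge $y_i\to x_{it}$ for every sample $i$ with $k_i=k$ and every $t\in[T_i]$. We write $j\asymp l$ if $j$ and $l$ lie in the same SCC. We write $j\Rightarrow l$ if $j\to l$ is an edge and no path leads back from $l$ to $j$.

Call the pair $(i,t)$ \emph{cyclic} if $y_i\asymp x_{it}$ in $\mathcal G^{(k_i)}$, which includes the case $x_{it}=y_i$. Otherwise $y_i\Rightarrow x_{it}$, and we call the pair \emph{strict}. Each pair has a feature and a margin,
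\[
\A_{it}=(\eb_{y_i}-\eb_{x_{it}})\,\eb_{k_i}^\top,\qquad h_{it}(\W)=\ip{\A_{it}}{\W}.
\]

\subsection{The Graph SVM}

The limiting direction is described by
\begin{equation}\label{svm}\tag{Graph-SVM}
\Wsvm=\arg\min_{\W}\|\W\|\quad\text{s.t.}\quad
(\eb_j-\eb_l)^\top\W\eb_k\;
\begin{cases}=0&\text{if } j\asymp l\text{ in }\mathcal G^{(k)},\\ \ge1&\text{if } j\Rightarrow l\text{ in }\mathcal G^{(k)}.\end{cases}
\end{equation}

\begin{definition}[Cyclic subspace]
Let $\Sfin=\operatorname{span}\{(\eb_j-\eb_l)\eb_k^\top: j\asymp l\text{ in }\mathcal G^{(k)},\ k\in[K]\}$. Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $\Sfin$ and $\Sfin^\perp$.
\end{definition}

Thus $\Wsvm$ is the shortest matrix in $\Sfin^\perp$ whose strict margins are all at least $1$. In particular, $\Wsvm=0$ exactly when there are no strict pairs.

\subsection{Technical Assumptions}

\begin{assumption}\label{as head}
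For all $y,k\in[K]$, the product $\bm c_y^\top\eb_k$ equals $1$ if $k=y$ and $0$ otherwise.
\end{assumption}

\begin{assumption}\label{as real}
For every $i\in[n]$, the set $\mathcal O_i=\{t: x_{it}=y_i\}$ is nonempty.
\end{assumption}

Both are in force throughout. Since $\A_{it}=0$ for $t\in\mathcal O_i$, the worst margin violation
\[
b(\W)=\max_{i,t}\big(-h_{it}(\W)\big)
\]
is nonnegative. The next lemma contains all that we use about the graphs. It is proved in Appendix~\ref{app aux}.

\begin{lemma}\label{lem graph}
\textup{(a)} The features of the cyclic pairs span $\Sfin$.
\textup{(b)} There is $\kappa>0$ such that $\|\Pi\W\|\le\kappa\, b(\W)$ for all $\W$.
\textup{(c)} The problem \eqref{svm} is feasible, and so has a unique solution.
\end{lemma}

\section{Global Convergence of Gradient Descent}\label{sec gd}

The negative gradient of $\Lc$ is a positive combination of the features $\A_{it}$, with weights that decay exponentially in the margins. The following lemma says that this fixes the limiting direction, even when the weights are known only up to constant factors. It involves no loss function.

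\begin{lemma}\label{lem align}
Let $a_1,\dots,a_N$, with $N\ge1$, be vectors in a Euclidean space. Suppose that the set $\{v:\ip{a_j}{v}\ge1\text{ for all }j\}$ is nonempty, and let $u$ be its shortest element. Let
\[
v(\tau+1)=v(\tau)+\sum_{j}q_j(\tau)\,a_j,
\]
where, for some constants $\lambda,\Lambda>0$ and all $j$ and $\tau$,
\begin{equation}\label{weights}
\lambda\, e^{-\ip{a_j}{v(\tau)}}\le q_j(\tau)\le\Lambda\, e^{-\ip{a_j}{v(\tau)}}
\qquad\text{and}\qquad\sum_jq_j(\tau)\le\Lambda .
\end{equation}
Write $v(\tau)=r(\tau)u+z(\tau)$ with $z(\tau)\perp u$. Then $r(\tau)\ge\log\tau-O(1)$ and $\|z(\tau)\|^2=O(r(\tau))$.
\end{lemma}

In words, the iterates escape to infinity inside a paraboloid around the SVM axis. A vector $a_j$ can push $z$ outward only if its margin exceeds $r$, and then its weight is exponentially small in the excess. Meanwhile some margin is always at most $r$, and its weight drives $r$ forward.

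We can now state the main theorem. Let $\beta$ be the Lipschitz constant of $\nabla\Lc$. We check in Appendix~\ref{app notation} that $\beta\le M^4$.

\begin{theorem}\label{thm main}
Let Assumptions~\ref{as head} and~\ref{as real} hold, and run \eqref{gd} from any $\W(0)$ with $\eta\beta<2$.
\begin{enumerate}
\item[\textup{(i)}] The function $\tilde\Lc(\W)=\lim_{R\to\infty}\Lc(\W+R\,\Wsvm)$ has a unique minimizer $\Wfin$ over $\Sfin$, and $\Pi\W(\tau)\to\Wfin$.
\item[\textup{(ii)}] If $\Wsvm\ne0$, then $\|\W(\tau)\|\to\infty$ and
\[
\left\|\frac{\W(\tau)}{\|\W(\tau)\|}-\frac{\Wsvm}{\|\Wsvm\|}\right\|=O\Big(\frac1{\sqrt{\log\tau}}\Big).
\]
\item[\textup{(iii)}] If $\Wsvm=0$, then $\Pi^\perp\W(\tau)=\Pi^\perp\W(0)$ for all $\tau$.
\end{enumerate}
\end{theorem}

Both results are proved in Appendix~\ref{app gd}. The tolerance for constant factors in \eqref{weights} is what keeps the proof short. The softmax normalization and the whole influence of the finite component are absorbed into $\lambda$ and $\Lambda$.

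Theorem~\ref{thm main} is Theorem~2 of \citet{li2024}, with a rate added and two implicit conditions made explicit. First, their statement puts no bound on $\eta$, but their proof assumes $\eta\le1/(2M^4\sqrt T)$. Our range contains this one, and Section~\ref{sec large} shows that some bound is necessary for (i). Second, their statement asserts $\|\W(\tau)\|\to\infty$ before distinguishing the two cases. This requires $\Wsvm\neq0$, since otherwise (i) and (iii) show that the iterates converge.

\section{Further Investigation on the Step Size}\label{sec large}

In the proof of (ii) and (iii), the condition $\eta\beta<2$ serves only to keep $b(\W(\tau))$ bounded. This turns out to be automatic. Nothing in this section is needed for Theorem~\ref{thm main}.

\begin{theorem}\label{thm large}
Let Assumptions~\ref{as head} and~\ref{as real} hold. For every $\eta>0$ and every $\W(0)$, the sequence $\Pi\W(\tau)$ is bounded, and conclusions \textup{(ii)} and \textup{(iii)} of Theorem~\ref{thm main} hold.
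\end{theorem}

The proof is in Appendix~\ref{app large}. Conclusion (i) has no such extension.

\smallskip
\noindent\textbf{Oscillation of the finite component.} Let $K=d=2$, and let $\eb_k=\bm c_k$ be the standard basis. Take two samples with the same input $(1,2)$, one labeled $1$ and the other labeled $2$. With $\A=(\eb_1-\eb_2)\eb_2^\top$ and $h=\ip{\A}{\W}$, we have
\[
\Sfin=\operatorname{span}\{\A\},\qquad\Lc(\W)=\log\big(2\cosh(h/2)\big),\qquad\beta=\|\A\|^2/4=1/2 .
\]
Gradient descent acts by $h\mapsto h-\eta\tanh(h/2)$. For every $\eta>4=2/\beta$, the equation $\eta\tanh(h/2)=2h$ has a root $h_0>0$. Started there, $h$ alternates between $h_0$ and $-h_0$, so $\Pi\W(\tau)$ does not converge. Hence the constant $2$ in Theorem~\ref{thm main} cannot be increased.

\section{Related Work}

The theorem and its formulation through graphs are due to \citet{li2024}. We also keep several of their elementary ideas: the gradient formula, the correlation of the gradient with $\Wsvm$, ranking the SCCs to get feasibility, and summing margins around a cycle. The split into a max-margin part and a finite part goes back to \citet{ji2019}, who treated logistic regression on non-separable data. The comparison method described in the introduction is from \citet{ji2020}. \citet{thrampoulidis2024} proves an analogous decomposition for linear next-token models. \citet{huang2024} and \citet{wu2026} obtain rates for two-stage training of one-layer transformers, in settings where the correct token can be strictly separated from the others.

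The closest ancestor of Lemma~\ref{lem align} is the convergence proof for MinOver \citep{krauth1987,martinetz2004}, which refines the perceptron argument of \citet{novikoff1962}. MinOver adds only the example of smallest margin at each step. We take from that proof the split $v=ru+z$, the use of the optimality of $u$ to control the smallest margin, and the goal $\|z\|^2=O(r)$. What we add is that the argument survives when all examples are added with roughly exponential weights, and that attention training has this form once its cyclic part is projected out.

For logistic regression on separable data, \citet{soudry2018} bound a residual using, among other estimates, the boundedness of $xe^{-x}$ from above. Their directional rate in that setting is faster than ours. \citet{wu2023} also work along and across the SVM axis. They allow every constant step size, and they show that the orthogonal part is bounded for separable data under a non-degeneracy condition on the support vectors. We settle for $O(\sqrt r)$, which is enough for the direction and needs no such condition. Cycles caused by large steps on non-separable data are studied by \citet{meng2024}.

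\section{Discussion}

The two parts of the theorem of \citet{li2024} have different causes. Hard retrieval needs only exponentially weighted updates and a bounded cyclic part, so it holds at every step size. Soft composition needs a vanishing gradient and strict convexity inside the SCCs, and it can fail at large step sizes. We have not tried to optimize the rate in Theorem~\ref{thm main}. It would be interesting to know whether an equally short argument recovers the faster rates known for separable logistic regression.

\appendix

\section{Auxiliary Results}\label{app aux}

\subsection{Useful Formulas}\label{app notation}

The softmax is unchanged when a constant is subtracted from all logits. By Assumption~\ref{as head}, the head $\bm c_{y_i}$ adds up the attention probabilities on $\mathcal O_i$. Writing $h_{it}=h_{it}(\W)$, the attention probabilities and the loss are therefore
\begin{equation}\label{loss}
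s_{it}=\frac{e^{-h_{it}}}{\sum_{t'}e^{-h_{it'}}},\qquad
\Lc(\W)=\frac1n\sum_{i}\log\Big(\frac1{|\mathcal O_i|}\sum_te^{-h_{it}}\Big).
\end{equation}
Since $h_{it}=0$ on $\mathcal O_i$, the denominator of $s_{it}$ lies in $[1,\,Te^{b(\W)}]$. Each logarithm in \eqref{loss} is nonnegative, and it is at least $-h_{it}-\log T$ for every $t$. Hence
\begin{equation}\label{b bound}
\Lc(\W)\ge0\qquad\text{and}\qquad b(\W)\le n\Lc(\W)+\log T .
\end{equation}
Differentiating \eqref{loss} gives
\begin{equation}\label{grad}
-\nabla\Lc(\W)=\frac1n\sum_{i,t}s_{it}\A_{it},\qquad
\nabla^2\Lc(\W)[\bm H,\bm H]=\frac1n\sum_i\operatorname{Var}_{t\sim s_i}\big[h_{it}(\bm H)\big].
\end{equation}
The $i$-th variance equals that of $\eb_{x_{it}}^\top\bm H\eb_{k_i}$, which is at most $M^4\|\bm H\|^2$. So $\beta\le M^4$.

\subsection{Proof of Lemma~\ref{lem graph}}

\begin{proof}
(a) Every cyclic feature lies in $\Sfin$ by definition. Conversely, let $j\asymp l$ in $\mathcal G^{(k)}$. A shortest path from $j$ to $l$ has fewer than $K$ edges and stays inside their SCC. The features of its edges are cyclic, and they sum to $(\eb_j-\eb_l)\eb_k^\top$.

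(b) The same path gives $(\eb_j-\eb_l)^\top\W\eb_k\ge-Kb(\W)$. Exchanging $j$ and $l$, we get
\[
|(\eb_j-\eb_l)^\top\W\eb_k|\le Kb(\W).
\]
The maximum of the left side over all such $j,l,k$ depends only on $\Pi\W$, and it is a norm on $\Sfin$. The claim follows from the equivalence of norms.

(c) Let $\rho_{jk}$ be the number of nodes reachable from $j$ in $\mathcal G^{(k)}$, counting $j$ itself. Then $\rho_{jk}=\rho_{lk}$ if $j\asymp l$, and $\rho_{jk}\ge\rho_{lk}+1$ if $j\Rightarrow l$. By Assumption~\ref{as head}, the matrix $\W=\sum_{j,k}\rho_{jk}\bm c_j\bm c_k^\top$ has $\eb_j^\top\W\eb_k=\rho_{jk}$, so it is feasible.
\end{proof}

\section{Global Convergence of Gradient Descent}\label{app gd}

\subsection{Proof of Lemma~\ref{lem align}}

\begin{proof}
We omit $\tau$ and mark values at time $\tau+1$ with a subscript $+$. Put $Q=\sum_jq_j$.

\smallskip
\noindent$\bullet$ \textbf{Progress along the axis.} Let $m=\min_j\ip{a_j}{v}$. For small $\epsilon>0$, the point $(1-\epsilon m)u+\epsilon v$ has inner product at least $1$ with every $a_j$, so it is no shorter than $u$. Differentiating its squared norm at $\epsilon=0$ gives $0\le\ip{u}{v-mu}=(r-m)\|u\|^2$. Thus $m\le r$. By $\ip{a_j}{u}\ge1$ and \eqref{weights},
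\begin{equation}\label{progress}
\|u\|^2(r_+-r)=\sum_jq_j\ip{a_j}{u}\ \ge\ Q\ \ge\ \lambda e^{-r}.
\end{equation}
Hence $e^{r_+}\ge e^r(1+r_+-r)\ge e^r+\lambda/\|u\|^2$, which gives $r(\tau)\ge\log(\lambda\tau/\|u\|^2)$.

\smallskip
\noindent$\bullet$ \textbf{Drift away from the axis.} From some time $\tau_0$ on we have $r\ge0$. Then
\[
\ip{a_j}{z}\le\ip{a_j}{v}-r\le e^{\ip{a_j}{v}-r}.
\]
By \eqref{weights} and \eqref{progress}, it follows that $q_j\ip{a_j}{z}\le\Lambda e^{-r}\le(\Lambda/\lambda)Q$. Now $z_+$ is an orthogonal projection of $z+\sum_jq_ja_j$, and $Q^2\le\Lambda Q$. With $C=2N\Lambda/\lambda+\Lambda\max_j\|a_j\|^2$, we obtain
\[
\|z_+\|^2-\|z\|^2\le2\sum_jq_j\ip{a_j}{z}+\Big\|\sum_jq_ja_j\Big\|^2\le CQ\le C\|u\|^2(r_+-r).
\]
Summing from $\tau_0$ gives $\|z(\tau)\|^2=O(r(\tau))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm main}}\label{app main}

\begin{proof}
The descent lemma \citep[Section~1.2.3]{nesterov2018} states that, for a function with $\beta$-Lipschitz gradient,
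\[
\Lc(\W(\tau+1))\le\Lc(\W(\tau))-\eta(1-\eta\beta/2)\,\|\nabla\Lc(\W(\tau))\|^2 .
\]
Since $\eta\beta<2$ and $\Lc\ge0$, the loss is nonincreasing and $\nabla\Lc(\W(\tau))\to0$. By \eqref{b bound} and Lemma~\ref{lem graph}(b),
\begin{equation}\label{bounded}
b(\W(\tau))\ \text{ and }\ \Pi\W(\tau)\ \text{ are bounded.}
\end{equation}

\smallskip
\noindent$\bullet$ \textbf{We first deduce (ii) and (iii) from \eqref{bounded} alone.} Put $v(\tau)=\Pi^\perp\W(\tau)$, $a_{it}=\Pi^\perp\A_{it}$ and $q_{it}=\eta s_{it}/n$. The cyclic features lie in $\Sfin$, so \eqref{grad} gives
\[
v(\tau+1)=v(\tau)+\sum_{(i,t)\text{ strict}}q_{it}(\tau)\,a_{it}.
\]
If $\Wsvm=0$, the sum is empty, which proves (iii).

Otherwise we apply Lemma~\ref{lem align} in $\Sfin^\perp$ to the strict pairs, for which $u=\Wsvm$. By \eqref{bounded}, the difference $h_{it}-\ip{a_{it}}{v}=\ip{\A_{it}}{\Pi\W}$ is bounded, and the denominator of $s_{it}$ stays between $1$ and a constant. Also $\sum q_{it}\le\eta$. So \eqref{weights} holds, and
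\[
\W(\tau)=r(\tau)\Wsvm+z(\tau)+\Pi\W(\tau)=r(\tau)\Big(\Wsvm+O\big(r(\tau)^{-1/2}\big)\Big)
\]
with $r(\tau)\ge\log\tau-O(1)$. This proves (ii).

\smallskip
\noindent$\bullet$ \textbf{We next prove (i).} Adding $R\,\Wsvm$ to $\W$ leaves the cyclic margins unchanged and raises each strict margin by at least $R$. So $\tilde\Lc$ and its derivatives are given by \eqref{loss} and \eqref{grad} with the strict pairs deleted. In particular, $\tilde\Lc(\W)$ depends only on $\Pi\W$.

Suppose that the Hessian form of $\tilde\Lc$ vanishes at some point in a direction $\bm H\in\Sfin$. Then $h_{it}(\bm H)$ is constant over the cyclic pairs of each sample $i$. The constant is $0$, as we see by taking $t\in\mathcal O_i$. By Lemma~\ref{lem graph}(a), $\bm H=0$. Hence $\tilde\Lc$ is strictly convex on $\Sfin$.

Along the iterates, \eqref{grad} and the SVM constraints give
\[
\sum_{(i,t)\text{ strict}}s_{it}\le n\,\ip{-\nabla\Lc(\W(\tau))}{\Wsvm}\to0 .
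\]
Deleting the strict pairs and renormalizing therefore changes each probability vector $s_i$ by $o(1)$. Thus
\[
\nabla\tilde\Lc(\Pi\W(\tau))=\nabla\tilde\Lc(\W(\tau))=\nabla\Lc(\W(\tau))+o(1)\to0 .
\]
The bounded sequence $\Pi\W(\tau)$ has a cluster point, and every cluster point is a critical point of $\tilde\Lc$ in $\Sfin$. By strict convexity, such a point is the unique minimizer over $\Sfin$. So $\Wfin$ exists, and $\Pi\W(\tau)\to\Wfin$.
\end{proof}

\section{Arbitrary Step Sizes}\label{app large}

\subsection{Proof of Theorem~\ref{thm large}}

\begin{proof}
By Appendix~\ref{app main}, it suffices to prove \eqref{bounded}. By Lemma~\ref{lem graph}(b), we only need to bound $b(\W(\tau))$. Let $\alpha=\max_{i,t}\|\A_{it}\|$, and let $\delta(\W)$ be the distance from $\W$ to the closed cone
\[
\mathcal K=\{\bm Z: h_{it}(\bm Z)\ge0\text{ for all }i,t\}.
\]

\smallskip
\noindent$\bullet$ \textbf{The functions $\delta$ and $b$ are comparable.} This is an instance of the error bound of \citet{hoffman1952}, and we check it directly. Cauchy--Schwarz gives $b\le\alpha\delta$. Conversely, the matrix
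\[
\W-\Pi\W+(1+\alpha\kappa)\,b(\W)\,\Wsvm
\]
has zero cyclic margins, and its strict margins are nonnegative by Lemma~\ref{lem graph}(b). So it lies in $\mathcal K$, and $\delta\le\kappa'b$ with $\kappa'=\kappa+(1+\alpha\kappa)\|\Wsvm\|$.

\smallskip
\noindent$\bullet$ \textbf{The distance $\delta$ cannot increase when it is large.} Let $\bm G=-\nabla\Lc(\W)$, and let $\bm Z$ be the point of $\mathcal K$ nearest to $\W$. By \eqref{grad}, $\|\bm G\|\le\alpha$ and $\ip{\bm G}{\bm Z}\ge0$. Every pair satisfies $s_{it}h_{it}\le1$, because $s_{it}\le e^{-h_{it}}$. A pair of smallest margin has $h_{it}=-b(\W)\le0$ and $s_{it}\ge1/T$. Hence
\[
\ip{\bm G}{\W-\bm Z}\le\frac1n\sum_{i,t}s_{it}h_{it}\le T-\frac{b(\W)}{nT},
\]
and so
\[
\delta(\W+\eta\bm G)^2\le\|\W-\bm Z+\eta\bm G\|^2\le\delta(\W)^2+2\eta\Big(T-\frac{\delta(\W)}{\kappa'nT}\Big)+\eta^2\alpha^2 .
\]
A step therefore does not increase $\delta$ when $\delta\ge D:=\kappa'nT(T+\eta\alpha^2/2)$. In any case, it increases $\delta$ by at most $\eta\alpha$. By induction, $\delta(\W(\tau))\le\max\{\delta(\W(0)),\,D+\eta\alpha\}$ for all $\tau$. Since $b\le\alpha\delta$, the sequence $b(\W(\tau))$ is bounded.
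\end{proof}

\end{document}
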